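# When Repeated Measurements Hurt: Worst-Case Efficiency of Longitudinal Generalized U Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized estimating equations (GEE) with the correct covariance are never less efficient than an analysis of one time point. We ask whether this remains true for the longitudinal generalized U test of Wei, Nguyen, Zelditch and Chen, whose estimating equation is written on pairs of units. We consider a randomized experiment at the null hypothesis, with an effect common to all times, known nuisance functions, and a working matrix equal to the true covariance of the pair kernel.

The guarantee fails, and we determine by how much. (i) Without covariates, every odd, nondecreasing, subadditive kernel keeps efficiency at least $40-16\sqrt6\approx0.808$ relative to a single time point. The constant is sharp for each bounded kernel of this type, including the Mann–Whitney, logistic and probit kernels. (ii) For these bounded kernels with covariates, we find the exact worst case when the rank $R^2$ is at most $3/4$, and show that it has order $\sqrt{1-R^2}$ as $R^2\to1$. (iii) For the Mann–Whitney kernel with continuous outcomes and no covariates, there is no loss with at most three time points, nor under any Gaussian copula. A loss can occur with four time points.

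## 1 Introduction

Online experiments record the same metric on many days at almost no extra cost. Wei et al. [1] show that GEE turns these records into power. With correlation matrix $R$ and $e=(1,\dots,1)^\top$, its efficiency relative to a one-day *snapshot* is $e^\top R^{-1}e\ge1$. For heavy-tailed metrics they propose a longitudinal doubly robust generalized U statistic (DRGU), fitted by U-statistics-based GEE (UGEE). They give no corresponding comparison for it.

The comparison does not carry over automatically. UGEE weights the time points using the covariance of the kernel evaluated on *one pair*. The variance of the estimator depends instead on the covariance of the kernel's *Hájek projection*. For the Mann–Whitney kernel without covariates, these are proportional to the matrices of Kendall's tau and Spearman's rho. So even a correctly specified UGEE minimizes the wrong quadratic form.

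Can the extra measurements then make the test worse, and by how much? Our contributions, in the setting of Section 1.2, are:

1) **An exact worst case.** The efficiency relative to the snapshot is at least $4\lambda/(1+\sqrt\lambda)^2$, where $\lambda$ depends only on the snapshot. For the Mann–Whitney kernel this is the exact infimum for *every* continuous snapshot distribution satisfying a local density bound (Theorems 1 and 2).

2) **Distribution-free constants.** For bounded subadditive kernels we obtain the sharp constant $40-16\sqrt6$ and its decay under covariate adjustment (Corollary 3).

3) **Cases with no loss.** For the unadjusted Mann–Whitney kernel with continuous outcomes, the GEE guarantee survives for three time points and for all Gaussian copulas (Theorems 4 and 5).

Section 2 gives the worst-case bounds and Section 3 the cases with no loss. Section 4 treats a Gaussian linear model, and Sections 5 and 6 conclude. Proofs are in the Appendix.

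### 1.1 Related Works

GEE is due to Liang and Zeger [2]. Kowalski and Tu [3] develop UGEE, and Wu et al. [4] apply it to causal Mann–Whitney effects. Combining U-statistics over time through their asymptotic covariance goes back at least to Wei and Johnson [5].

It is known that pair-level fitting need not be optimal. Vermeulen et al. [6] derive the efficient estimator for probabilistic index models, which differs from the standard pairwise one. Chen and Li [7] show that natural regression adjustments of pairwise comparisons can lose to no adjustment. We know of no sharp bound on the loss caused by pair-level weighting of repeated measurements.

Hoeffding's variance inequality [8] gives the weaker bound $r\ge\lambda$ in our notation, which is $2/3$ for the Mann–Whitney kernel. Kantorovich-type bounds for incorrect weights [9] need a two-sided comparison of the two matrices, whereas here only one side is available. Schreyer, Paulin and Trutschnig [10] determine the joint range of tau and rho for two variables. Our problem involves whole matrices and weights of either sign, although, like them, we use shuffles of an interval. The form of our guarantee is modelled on the Hodges–Lehmann bound [11], which concerns a different comparison.

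### 1.2 Problem Setup and Preliminaries

Units are i.i.d., with covariates $w$, outcomes $y=(y_1,\dots,y_T)$ and treatment $z\sim\text{Bernoulli}(p)$. We work at the null hypothesis, where $z$ is independent of $o=(w,y)$. A prime denotes an independent copy. The snapshot is time $T$.

***Kernels.*** A *subadditive kernel* is an odd, nondecreasing function $\varphi\not\equiv0$ with $\varphi(x+x')\le\varphi(x)+\varphi(x')$ for $x,x'\ge0$. Concavity on $(0,\infty)$ implies this inequality. Examples are the identity, the Mann–Whitney kernel $\operatorname{sgn}$, and the centered logistic and probit kernels of [1]. We assume $E\varphi^2(y_t-y_t')<\infty$.

***DRGU.*** Put
$$g_t=E[\varphi(y_t-y_t')\mid w,w'],\qquad \psi_t(o,o')=\varphi(y_t-y_t')-g_t .$$
We treat $p$ and $g_t$ as known. At the null, the DRGU kernel of [1] reduces to
$$h_{ijt}=\frac{z_i-z_j}{2p(1-p)}\,\psi_t(o_i,o_j).$$
Let $U_n\in\mathbb R^T$ be its average over pairs. With $\xi=E[\psi\mid o]$, define
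$$K=E\,\psi\psi^\top,\qquad S=2E\,\xi\xi^\top .$$
Then $\operatorname{Cov}(h_{ij})=K/(2p(1-p))$. By [8], $\sqrt n\,U_n$ is asymptotically normal with covariance $S/(2p(1-p))$. We assume that $K$ is nonsingular and $S_{TT}>0$.

***Longitudinal estimator.*** Under the common-effect model $\delta_t=\delta$, UGEE with working matrix $\operatorname{Cov}(h_{ij})$ gives
$$\hat\delta=a^\top U_n,\qquad a=\frac{K^{-1}e}{e^\top K^{-1}e}.$$
We use one working matrix for all pairs. The formulation in [1] also allows it to depend on $(w_i,w_j)$. That can change the estimand away from the null, and we do not treat it. Without covariates the distinction disappears.

***Statistical Efficiency.*** The efficiency of $\hat\delta$ relative to the snapshot is the ratio of asymptotic variances,
$$r=\frac{S_{TT}}{a^\top Sa}.$$
This is the Pitman efficiency along smooth local alternatives with a common effect. A location shift has a common effect whenever all $y_t$ have the same marginal law, as they do in all our worst-case examples.

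Two features of the snapshot will matter. With $q(x)=E\varphi(x-y_T')$, they are
$$\lambda=\frac{S_{TT}}{K_{TT}},\qquad \rho=\frac{E\operatorname{Var}(q(y_T)\mid w)}{\operatorname{Var}q(y_T)} .$$
For $\varphi=\operatorname{sgn}$, the function $q$ is the centered population rank. We therefore call $1-\rho$ the *rank $R^2$*. Without covariates, $\rho=1$.

## 2 Estimating Equation on Pairs

### 2.1 Efficiency with Repeated Measurement

Let
$$\Psi(\lambda)=\frac{4\lambda}{(1+\sqrt\lambda)^2},$$
which is increasing on $(0,1]$.

**Theorem 1.** *For every subadditive kernel, every $T$ and every law of $(w,y)$ as in Section 1.2,*
$$r\ge\Psi(\lambda)\qquad\text{and}\qquad \lambda\ge\max\Big\{\frac{2\rho}{1+2\rho},\ \sqrt{\frac{\rho}{24}}\Big\}.$$
*In particular, without covariates, $r\ge\Psi(2/3)=40-16\sqrt6$.*

The proof is in Appendix A. Ties are allowed, so the theorem covers zero-inflated metrics. For the identity kernel $\lambda=1$, and we recover the GEE guarantee.

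### 2.2 The Exact Worst Case

The inequality $r\ge\Psi(\lambda)$ uses only Hilbert space geometry. Mann–Whitney kernels are very special vectors, since each must come from an ordering of the units. One might expect this to force a better constant. It does not.

**Theorem 2.** *Let $\varphi=\operatorname{sgn}$. Fix a law of $(w,y_T)$ in which $y_T$ has a continuous distribution function $H$. Suppose that for some interval $J\subset(0,1)$ of positive length and some $C<\infty$,*
$$P(H(y_T)\in B\mid w)\le C\,|B|\quad\text{for all Borel }B\subset J. \tag{1}$$
*Then the infimum of $r$, over all $T$ and all ways of adding earlier measurements with the same marginal law $H$, equals $\Psi(\lambda)$.*

Condition (1) is automatic without covariates. The proof is in Appendix B.

For a kernel $\varphi$, let $r^*_\varphi(\rho_0)$ be the infimum of $r$ over all $T$ and all laws with $\rho\ge\rho_0$.

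**Corollary 3.** *For every bounded subadditive kernel,*
$$r^*_\varphi(\rho_0)=8\rho_0\big(\sqrt{1+2\rho_0}-\sqrt{2\rho_0}\big)^2\qquad\text{for }\tfrac14\le\rho_0\le1,$$
*and*
$$\tfrac15\sqrt{\rho_0}\le r^*_\varphi(\rho_0)\le6\sqrt{\rho_0}\qquad\text{for }0<\rho_0<\tfrac14 .$$
*The value $r_\varphi^*(1)=40-16\sqrt6$ is approached without covariates.*

| Rank $R^2$ at most | 0 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Worst-case efficiency | 0.808 | 0.762 | 0.686 | 0.536 |

On this range, smoothing the Mann–Whitney kernel to a logistic or probit kernel leaves the worst case unchanged.

## 3 Mann–Whitney U without Covariates

In this section $\varphi=\operatorname{sgn}$, there are no covariates, and the marginals are continuous. Then $K$ is the Kendall matrix and $\frac32S$ is the Spearman matrix.

### 3.1 Efficiency with Few Measurements

**Theorem 4.** *If $T\le3$, then $r\ge1$. For $T=4$ there is a law with identical marginals and $r<1$.*

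A loss requires a negative weight, and negative weights first appear at $T=4$ (Appendix C.1).

### 3.2 Efficiency under Gaussian Copulas

Gaussian copulas can also produce negative weights. Nevertheless they never produce a loss.

**Theorem 5.** *Let $T\ge2$, let $y$ have any Gaussian copula with $K$ nonsingular, and put $\kappa=1/(e^\top K^{-1}e)$. Then*
$$r\ \ge\ \frac{\pi}{6\arcsin\big(\tfrac12\sin(\pi\kappa/2)\big)}\ >\ 1 .$$

This is a rank analogue of the formula $e^\top R^{-1}e\ge1$. The first inequality becomes an equality in the limit $T\to\infty$ under compound symmetry with a fixed positive correlation. The proof is in Appendix C.2.

## 4 Example: A Gaussian Linear Model

Theorem 5 does not extend to covariate adjustment. Take $\varphi=\operatorname{sgn}$ and
$$y_t=\sqrt{1-\nu_t^2}\,w_t+\nu_t\epsilon_t ,$$
where all $w_t$ and $\epsilon_t$ are independent standard normals. Every $y_t$ is standard normal, and $K$ and $S$ are diagonal. The classical arcsine formulas [12] give
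$$K_{tt}=1-\frac2\pi\arcsin(1-\nu_t^2),\qquad S_{tt}=\frac23\Big(1-\frac6\pi\arcsin\frac{1-\nu_t^2}{2}\Big).$$
Hence
$$\frac1r=\frac{\sum_tS_{tt}K_{tt}^{-2}}{S_{TT}K_{TT}^{-2}}\Big(\sum_t\frac{K_{TT}}{K_{tt}}\Big)^{-2}.$$

As $\nu_t\to0$, we have $K_{tt}\sim\frac{2\sqrt2}{\pi}\nu_t$ and $S_{tt}\sim\frac{4}{\sqrt3\,\pi}\nu_t^2$. So UGEE weights the time points by inverse standard deviation rather than inverse variance.

If $\nu_t=\nu$ for $t<T$ and $\nu_T=\nu^2$, then $r\to1/T$ as $\nu\to0$. In this limit, using $T$ measurements multiplies the required sample size by $T$. For a finite example, take $T=9$, $\nu_T=0.1$ and $\nu_t=1$ otherwise. The formula gives $r\approx0.43$.

## 5 Discussion

### 5.1 Application

The loss can be avoided by weighting with $S^{-1}$, as in [5]. If $S$ is nonsingular, the efficiency becomes $S_{TT}\,e^\top S^{-1}e\ge1$. The de-biased anchor–partner algorithm of [1] already estimates the covariance of the Hájek projection for use in standard errors. Our results give a reason to use that covariance for the weights too, especially with strong covariates.

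### 5.2 Theoretical Development

The laws constructed for Theorem 2 are singular. This is inessential for Corollary 3: adding a little independent Gaussian noise gives smooth outcome densities and changes $K$, $S$ and $\rho$ by arbitrarily little.

Our construction lets $T$ grow. We have not determined the worst case for a fixed $T\ge4$, and the loss in our four-point example is very small. For $\rho_0<1/4$, Corollary 3 gives the order but not the constant.

## 6 Conclusion

A correct pair-level covariance does not guarantee that repeated measurements help. For bounded subadditive kernels without covariates, the largest possible loss of efficiency is about 19%. With strong covariates the efficiency can be arbitrarily close to zero. Weighting by the covariance of the Hájek projection restores the guarantee.

## References

[1] C. Wei, P. Nguyen, B. Zelditch and J. Chen. Beyond basic A/B testing: Improving statistical efficiency for business growth. arXiv:2505.08128, 2025.

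[2] K.-Y. Liang and S. L. Zeger. Longitudinal data analysis using generalized linear models. *Biometrika* 73, 1986.

[3] J. Kowalski and X. M. Tu. *Modern Applied U-Statistics*. Wiley, 2008.

[4] P. Wu, Y. Han, T. Chen and X. M. Tu. Causal inference for Mann–Whitney–Wilcoxon rank sum and other nonparametric statistics. *Statistics in Medicine* 33, 2014.

[5] L. J. Wei and W. E. Johnson. Combining dependent tests with incomplete repeated measurements. *Biometrika* 72, 1985.

[6] K. Vermeulen, J. De Neve, G. Amorim, O. Thas and S. Vansteelandt. Semiparametric estimation of probabilistic index models: Efficiency and bias. *Statistica Sinica* 33, 2023.

[7] X. Chen and F. Li. Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383, 2026.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

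[9] G. S. Watson. Serial correlation in regression analysis. I. *Biometrika* 42, 1955.

[10] M. Schreyer, R. Paulin and W. Trutschnig. On the exact region determined by Kendall's τ and Spearman's ρ. *Journal of the Royal Statistical Society B* 79, 2017.

[11] J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 1956.

[12] W. H. Kruskal. Ordinal measures of association. *Journal of the American Statistical Association* 53, 1958.

[13] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981.

## Appendix A: The Efficiency Bound

### A.1 Proof that $r\ge\Psi(\lambda)$

Let $\mathcal H$ be the Hilbert space of square-integrable antisymmetric functions of $(o,o')$. The map
$$Pf=E[f\mid o]+E[f\mid o']$$
is an orthogonal projection on $\mathcal H$, with $\|Pf\|^2=2E\big(E[f\mid o]^2\big)$. Thus $K$ is the Gram matrix of the $\psi_t$, and $S$ is the Gram matrix of the $P\psi_t$.

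The vector $\bar\psi=\sum_ta_t\psi_t$ is the point of least norm in the affine hull of the $\psi_t$, and
$$r=\|P\psi_T\|^2/\|P\bar\psi\|^2 .$$
Since $\langle\bar\psi,\psi_t\rangle=\|\bar\psi\|^2$ for every $t$, we have $\|2\bar\psi-\psi_T\|=\|\psi_T\|$. Therefore
$$2\|P\bar\psi\|\le\|P\psi_T\|+\|P(2\bar\psi-\psi_T)\|\le(1+\lambda^{-1/2})\|P\psi_T\| .$$
This is $r\ge\Psi(\lambda)$.

For later use, define
$$f_*=\tfrac12\big(\psi_T+\lambda^{-1/2}P\psi_T\big).$$
Direct calculation gives
$$\langle f_*,\psi_T\rangle=\|f_*\|^2>0,\qquad \|P\psi_T\|^2/\|Pf_*\|^2=\Psi(\lambda). \tag{2}$$

### A.2 Proof of the bounds on $\lambda$

Here we drop the index $T$ from $y_T$ and $g_T$. Put $\zeta_1=Eq^2(y)$ and $\zeta_2=E\varphi^2(y-y')$. Since $\xi_T=q(y)-E[q(y)\mid w]$, we have $S_{TT}=2\rho\zeta_1$.

**A three-point inequality.** Take three independent copies of $y$, and write $\varphi_{ij}$ for $\varphi$ at their differences. Sort the three values. Let $\alpha,\beta$ be the values of $\varphi$ at the two gaps, and $\gamma$ its value at their sum. Then $\max(\alpha,\beta)\le\gamma\le\alpha+\beta$, so
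$$|\varphi_{12}+\varphi_{23}+\varphi_{31}|=\alpha+\beta-\gamma\le\min(\alpha,\beta,\gamma).$$
The square of the left side is therefore at most $\frac13(\varphi_{12}^2+\varphi_{23}^2+\varphi_{31}^2)$. Taking expectations and using $E\varphi_{12}\varphi_{23}=-\zeta_1$ gives $3\zeta_2-6\zeta_1\le\zeta_2$. That is,
$$\zeta_2\le3\zeta_1. \tag{3}$$

**First bound.** We have $\|Pg\|^2=2(1-\rho)\zeta_1$. By (3),
$$K_{TT}=\zeta_2-\|g\|^2\le3\zeta_1-\|Pg\|^2=(1+2\rho)\zeta_1 .$$
Hence $\lambda\ge2\rho/(1+2\rho)$.

**Second bound.** Let $\tilde y$ be a conditionally independent copy of $y$ given $w$, and put $D=\varphi(y-y')-\varphi(\tilde y-y')$. The Efron–Stein inequality [13], applied given $(w,w')$, yields $K_{TT}\le ED^2$.

Monotonicity and subadditivity give $|D|\le2|\varphi(y-\tilde y)|$. The sign of $D$ does not change with $y'$, so $E[\,|D|\mid y,\tilde y]=|q(y)-q(\tilde y)|$. By Cauchy–Schwarz,
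$$K_{TT}\le2\,\|\varphi(y-\tilde y)\|_2\,\sqrt{2\rho\zeta_1}.$$
Also $|\varphi(y-\tilde y)|\le|\varphi(y-y')|+|\varphi(\tilde y-y')|$, so $\|\varphi(y-\tilde y)\|_2\le2\sqrt{3\zeta_1}$ by (3). Thus $K_{TT}\le4\sqrt{6\rho}\,\zeta_1$, and $\lambda\ge\sqrt{\rho/24}$. This completes the proof of Theorem 1. ∎

## Appendix B: Sharpness of the Bound

### B.1 A spanning lemma

Let $u,u'$ be independent and uniform on $[0,1]$. Let $\mathcal L$ be the space of square-integrable antisymmetric functions of $(u,u')$.

A *shuffle* $\sigma$ cuts $[0,1]$ into finitely many intervals and rearranges them by translations and reflections. It preserves the uniform law. Put
$$s=\operatorname{sgn}(u-u'),\qquad d_\sigma=s-\operatorname{sgn}(\sigma u-\sigma u').$$
On $\{u>u'\}$, the function $d_\sigma$ is twice the indicator that $\sigma$ inverts the pair.

**Lemma 6.** *Let $B_1^\pm,\dots,B_4^\pm$ be eight disjoint intervals of length $\varepsilon$. Let $\bar f\in\mathcal L$ be bounded, with $\pm\bar f\ge1$ on $\{u>u'\}\cap(B_i^\pm)^2$ for each $i$. Suppose that $\bar g\in\mathcal L$ is orthogonal to every $d_\sigma$ that is orthogonal to $\bar f$. Then $\bar g$ is a multiple of $\bar f$.*

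*Proof.* Write $A(\sigma)=\langle\bar f,d_\sigma\rangle$ and $G(\sigma)=\langle\bar g,d_\sigma\rangle$.

*Reflections.* Reflect the initial subinterval of $B_i^\pm$ of length $\ell$. The value of $\pm A$ is continuous and strictly increasing in $\ell$, starts at $0$, and is at least $2\ell^2$. Put $\eta=2\varepsilon^2$. For every $|x|\le\eta$ there is then a unique such reflection $\beta_{i,x}$, inside $B_i^+$ or $B_i^-$, with $A(\beta_{i,x})=x$. The function $\gamma_i(x)=G(\beta_{i,x})$ is continuous and vanishes at $0$.

Composing reflections with distinct indices adds their functions $d$. So for distinct $i,j,k$ and $|x|,|x'|,|x+x'|\le\eta$, the hypothesis gives
$$\gamma_i(x)+\gamma_j(x')+\gamma_k(-x-x')=0 .$$
Setting $x'=0$ shows that all the $\gamma_i$ are the same odd function. This function is continuous and satisfies Cauchy's equation on $[-\eta,\eta]$. Hence $\gamma_i(x)=cx$ for a constant $c$.

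*Swaps.* Let $\tau$ swap two adjacent intervals $[c_1,c_2)$ and $[c_2,c_3)$. Its inverted pairs with $u>u'$ form the rectangle $[c_2,c_3)\times[c_1,c_2)$. Since $\bar f$ is bounded, there is $\eta'>0$ such that $|A(\tau)|\le\eta$ whenever $c_3-c_2\le\eta'$.

There are three cut points and four indices. So for some $i$, the swap $\tau$ acts as a translation on each of $B_i^+$ and $B_i^-$. With $\beta=\beta_{i,-A(\tau)}$, we then have $d_{\tau\circ\beta}=d_\tau+d_\beta$ and $A(\tau\circ\beta)=0$. The hypothesis gives $G(\tau)=cA(\tau)$.

Thus $\bar g-c\bar f$ has integral zero over all these thin rectangles. Taking differences and finite unions, it has integral zero over every rectangle contained in $\{u>u'\}$. Hence it vanishes almost everywhere. ∎

### B.2 Proof of Theorem 2

Let $u=H(y_T)$, so that $\mathcal L\subset\mathcal H$. Define the orthogonal projection $\Pi f=f-E[f\mid w,w']$ on $\mathcal H$, and let $\mathcal H_0$ be the closure of $\Pi\mathcal L$. Then
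$$\psi_T=\Pi s,\qquad P\psi_T=\Pi\big(2(u-u')\big).$$
So $f_*$ is bounded and lies in $\mathcal H_0$.

For any shuffle $\sigma$, the measurement $H^{-1}(\sigma u)$ has law $H$ and residual kernel $\psi_T-\Pi d_\sigma$. We will choose such measurements so that $\bar\psi$ approaches $f_*$.

**Step 1: perturb the target.** Choose eight disjoint intervals $B_i^\pm\subset J$ of length $\varepsilon$. Put
$$b=s\sum_{i=1}^4\big(1_{(B_i^+)^2}-1_{(B_i^-)^2}\big),\qquad M=\sup|f_*|+2,\qquad f=f_*+M\,\Pi b .$$
Then $f\in\mathcal H_0$ is bounded, and $\|f-f_*\|\le\sqrt8\,M\varepsilon$. By (1),
$$|E[b\mid w,w']|\le8C^2\varepsilon^2 .$$
If $8MC^2\varepsilon^2\le1$, the function $\bar f=E[f\mid u,u']$ therefore satisfies the hypothesis of Lemma 6. We take $\varepsilon$ small enough that also $\langle f,\psi_T\rangle>0$.

**Step 2: span a hyperplane.** For $g\in\mathcal H_0$ and $v\in\mathcal L$, writing $\bar g=E[g\mid u,u']$, we have
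$$\langle g,\Pi v\rangle=\langle\bar g,v\rangle. \tag{4}$$
Let $\mathcal M$ be the closed span of those $\Pi d_\sigma$ that are orthogonal to $f$. Suppose $g\in\mathcal H_0$ is orthogonal to $\mathcal M$. By (4) and Lemma 6, $\bar g=c\bar f$. By (4) again, $g-cf$ is orthogonal to $\Pi\mathcal L$, so $g=cf$.

Hence $\mathcal M=\mathcal H_0\cap f^\perp$. The point of least norm in $\psi_T+\mathcal M$ is
$$f_\varepsilon=\frac{\langle\psi_T,f\rangle}{\|f\|^2}\,f .$$
By (2), $f_\varepsilon\to f_*$ as $\varepsilon\to0$.

**Step 3: keep finitely many measurements.** By separability, we can choose shuffles $\sigma_1,\sigma_2,\dots$ such that the $\Pi d_{\sigma_t}$ are linearly independent, are orthogonal to $f$, and span a dense subspace of $\mathcal M$. Set $y_t=H^{-1}(\sigma_tu)$ for $t<T$.

Because $\langle\psi_T,f\rangle\ne0$, the residual kernels are linearly independent, so $K$ is nonsingular. The vector $\bar\psi$ is the point of least norm in
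$$\psi_T+\operatorname{span}\{\Pi d_{\sigma_t}:t<T\}.$$
Projections onto increasing subspaces converge strongly, so $\bar\psi\to f_\varepsilon$ as $T\to\infty$ with the snapshot held fixed. Letting $\varepsilon\to0$ and using (2), we obtain laws with $r$ arbitrarily close to $\Psi(\lambda)$. Theorem 1 gives the reverse inequality. ∎

### B.3 Proof of Corollary 3

The lower bounds follow from Theorem 1, since $\Psi(\lambda)\ge\lambda$ and
$$\Psi\Big(\frac{2\rho}{1+2\rho}\Big)=8\rho\big(\sqrt{1+2\rho}-\sqrt{2\rho}\big)^2 .$$

For the upper bounds, first take $\varphi=\operatorname{sgn}$. Let $y_T$ be uniform, and let $w$ identify its interval in a partition of $[0,1]$ with lengths $\ell_j$. Condition (1) holds, and
$$K_{TT}=\sum_j\ell_j^2,\qquad \rho=\sum_j\ell_j^3,\qquad S_{TT}=\tfrac23\rho .$$

- With one or two intervals, $\rho$ takes every value in $[\frac14,1]$, and $\lambda=2\rho/(1+2\rho)$.
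- With $m$ equal intervals, $\rho=m^{-2}$ and $\lambda=2/(3m)$. Given $\rho_0<\frac14$, take the largest $m$ with $m^{-2}>\rho_0$. Then $1/m\le2\sqrt{\rho_0}$, so $\Psi(\lambda)\le4\lambda\le\frac{16}3\sqrt{\rho_0}$.

Theorem 2 gives the upper bounds for the sign kernel.

Now let $\varphi$ be any bounded subadditive kernel. Take one of these laws, with $T$ finite, and multiply all outcomes by $L\to\infty$. Since $\varphi(Lx)\to\varphi(\infty)\operatorname{sgn}x$ boundedly, $r$ and $\rho$ converge to their values for the sign kernel. If $\rho_0<1$, start from a law with $\rho>\rho_0$, taking $\rho$ arbitrarily close to $\rho_0$ in the two-interval case. If $\rho_0=1$, use no covariates. ∎

## Appendix C: Efficiency of Mann–Whitney U without Covariates

### C.1 Proof of Theorem 4

**At most three measurements.** Each $\psi_t$ takes values $\pm1$. So $\bar\psi$ is equidistant from the $\psi_t$ and is their circumcenter. For $T=2$ it is the midpoint.

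For $T=3$, we have $(\psi_j-\psi_i)(\psi_k-\psi_i)\ge0$ pointwise. The triangle therefore has no obtuse angle and contains its circumcenter. In both cases all $a_t\ge0$, and
$$\|P\bar\psi\|\le\sum_ta_t\|P\psi_t\|=\|P\psi_T\| .$$

**Four measurements.** Let $u$ be uniform and $0<\ell<1/14$. Choose disjoint intervals $B_1,B_2,B_3\subset[0,\frac12]$ of length $\ell$. For $t\le3$, let $y_t$ be $u$ with $B_t$ reflected. Let $y_4=u+\eta \bmod 1$, where $\eta<\frac12$ solves $2\eta(1-\eta)=\ell^2/9$.

The events $\{\psi_t\ne\operatorname{sgn}(u-u')\}$ are disjoint, with probabilities $(\alpha_t)=(\ell^2,\ell^2,\ell^2,\ell^2/9)$. It follows that $K$ is nonsingular and that, whenever $e^\top v=1$,
$$v^\top Kv=1-\sum_t\alpha_t+\sum_t\alpha_t(1-2v_t)^2 .$$
At the minimum, $\alpha_t(1-2v_t)$ is constant in $t$. This gives $a=(\frac5{12},\frac5{12},\frac5{12},-\frac14)$.

The displacements $\Delta_t=y_t-u$ are centered and uncorrelated. They satisfy $\operatorname{Cov}(u,\Delta_t)=-\frac12E\Delta_t^2$, with $E\Delta_t^2=\ell^3/3$ for $t\le3$ and $E\Delta_4^2=\ell^2/18$. Hence
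$$\frac1r=12\operatorname{Var}\sum_ta_ty_t=1-12\sum_ta_t(1-a_t)E\Delta_t^2=1+\frac5{24}\ell^2(1-14\ell)>1 . \qquad∎$$

### C.2 Proof of Theorem 5

Let $R$ be the correlation matrix of the copula. Functions of matrices are applied entrywise, and $\circ$ is the entrywise product. Put
$$\Theta=\arcsin R,\qquad F(\theta)=\arcsin(\tfrac12\sin\theta).$$
The arcsine formulas [12] say that $K=\frac2\pi\Theta$ and $S=\frac4\pi F(\Theta)$.

The number $\kappa$ is the minimum of $v^\top Kv$ subject to $e^\top v=1$. Since $K$ is nonsingular and $T\ge2$, we have $0<\kappa\le(1+K_{12})/2<1$. Put $\theta_0=\pi\kappa/2$ and $\mu=F(\theta_0)/\theta_0$.

**Lemma 7.** *The function*
$$N(x)=\frac{\mu\arcsin x-\arcsin(x/2)}{\arcsin^2x-\theta_0^2},$$
*with its removable singularities filled in, is a power series with nonnegative coefficients that converges on $[-1,1]$.*

We first deduce the theorem. By the minimality of $\kappa$, we have $\Theta-\theta_0ee^\top\succeq0$. Clearly $\Theta+\theta_0ee^\top\succeq0$. By Lemma 7 and the Schur product theorem, $N(R)\succeq0$. Applying the Schur product theorem again,
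$$\mu\Theta-F(\Theta)=(\Theta-\theta_0ee^\top)\circ(\Theta+\theta_0ee^\top)\circ N(R)\succeq0 .$$
Since $a^\top\Theta a=\theta_0$, we get $a^\top F(\Theta)a\le F(\theta_0)$. As $S_{TT}=2/3$, it follows that $r\ge\pi/(6F(\theta_0))$. This exceeds $1$ because $\theta_0<\pi/2$. ∎

*Proof of Lemma 7.* We need two bounds on $\mu$:
$$0<\mu\le\tfrac12,\qquad \mu\Big(\frac{\pi^2}4+\theta_0^2\Big)\le\frac{\pi^2}6. \tag{5}$$
The first follows from $0<F'\le\frac12$ on $[0,\pi/2)$. For the second, convexity of $\arcsin$ gives $F(\theta_0)\le\frac\pi6\sin\theta_0$. Also $\tan(\pi\kappa/4)\le\kappa$, which gives $\sin\theta_0\le2\kappa/(1+\kappa^2)$. Combining these proves (5).

The function $N$ is odd and analytic on the plane cut along $(-\infty,-1]$ and $[1,\infty)$. It is real on $(-1,1)$, extends continuously to each side of the cuts, and tends to $0$ at infinity. Its even Taylor coefficients vanish. Deforming Cauchy's contour onto the cuts gives, for odd $j$, the coefficient
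$$c_j=\frac2\pi\int_1^\infty\operatorname{Im}N(x+i0)\,x^{-j-1}\,dx .$$
It suffices to show that $\operatorname{Im}N(x+i0)\ge0$ for $x>1$. The $c_j$ are then nonnegative, and their sum is $N(1)<\infty$ by monotone convergence.

Write $x=\cosh t$ with $t>0$. On the upper side of the cut, $\arcsin x=\pi/2+it$. Write $\arcsin(x/2)=X+iY$ there, with $Y\ge0$. Multiplying by the conjugate of the denominator shows that $\operatorname{Im}N$ has the sign of
$$I=t\Big[\pi X-\mu\Big(\frac{\pi^2}4+\theta_0^2\Big)-\mu t^2\Big]+Y\Big(t^2+\theta_0^2-\frac{\pi^2}4\Big).$$
By (5),
$$I\ \ge\ t\Big[\pi X-\frac{\pi^2}6-\frac{t^2}2\Big]+Y\Big(t^2-\frac{\pi^2}4\Big). \tag{6}$$

If $\cosh t\le2$, then $Y=0$ and
$$X\ge\frac\pi6+\frac{\cosh t-1}2\ge\frac\pi6+\frac{t^2}4 .$$
So $I\ge0$.

If $\cosh t>2$, then $X=\pi/2$ and $Y=\operatorname{arcosh}(\frac12\cosh t)\le t$. The bracket in (6) equals $\pi^2/3-t^2/2$. There are three cases.

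- If $t\le\pi/2$, then $Y\le t$ gives $I\ge t(\pi^2/12+t^2/2)>0$.
- If $\pi/2\le t\le2$, both terms in (6) are nonnegative.
- If $t\ge2$, then $\cosh(t/2)>3/2$. Hence $\frac12\cosh t=\cosh^2(t/2)-\frac12\ge\cosh(t/2)$, so $Y\ge t/2$. This gives $I\ge t(\pi^2/3-\pi^2/8)>0$.

Thus $\operatorname{Im}N\ge0$ on the upper side of $(1,\infty)$, which proves the lemma. ∎
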